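# How much faster is a swarm? Nearly tight bounds on source-seeking time in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for source seeking do not say how fast the source can be reached, or how much additional robots help. We answer both questions in the worst case, up to logarithmic factors, for $N$ point robots with unit maximum speed, memory, exact positions and noiseless readings. The signal has a single critical point, and it is weaker on the boundary of a known area of size $R$ than at the starting point. Its Hessian is bounded by $2M$, and within the area its gradient has norm at least $K$ away from the source. Both constants are known; let $\kappa=MR/K$. In the plane, the optimal time is of order $R$ for every $N$. In space, up to logarithmic factors, it is $R(1+\kappa/N^2)^{1/3}$ for deterministic strategies and $R(1+\kappa/N^2)^{1/5}$ for randomized ones. The lower bounds allow instantaneous global communication, while the strategies communicate only when robots meet. We also show that a swarm whose centroid always ascends needs worst-case time of order at least $R\kappa^{1/3}$ in the plane and $R\kappa^{1/2}$ in space, however many robots it has.

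## I. Introduction

### A. Motivation and aim

Bautista et al. [1], extending [2], show that a sufficiently compact swarm of any non-degenerate shape can compute an ascending direction of an unknown signal and follow it to the source. They assume no convexity and no parametric model. The signal is smooth and has one critical point, and the designer knows a Hessian bound $2M$ and a gradient lower bound $K$ over the patrolling area. These constants define a length $K/M$, which limits the radius of their swarm [1, Proposition 2].

This knowledge suffices for convergence, but the duration of the mission remains open. Over an area of size $R$ the signal rises by at most a multiple of $MR^2$. Climbing the gradient at unit speed therefore takes at most a multiple of $R\kappa$, where $\kappa=MR/K$. The number of robots does not appear in this estimate.

Our aim is to find the least time that any strategy can guarantee, as a function of the number $N$ of robots and the conditioning $\kappa$ of the signal.

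### B. Overview of the results

Under the assumptions of Section II, the worst-case times in $\mathbb R^m$ have the following orders.

| Strategy | $m=2$ | $m=3$ |
|---|---|---|
| Best deterministic (Theorems 1 and 3) | $R$ | $R(1+\kappa/N^2)^{1/3}$ |
| Best randomized (Theorems 1 and 3) | $R$ | $R(1+\kappa/N^2)^{1/5}$ |
| Ascending centroid (Theorem 2) | at least $R\kappa^{1/3}$ | at least $R\kappa^{1/2}$ |

In the first two rows, the planar entries are tight up to constants. The deterministic spatial entry is tight up to a power of $\log 2N$, and the randomized one up to powers of $\log 2N$ and $\log\kappa$.

In the plane, a swarm thus improves the worst-case time of one robot by at most a constant factor. In space, ignoring logarithms, the speed-up is $N^{2/3}$ without randomization and $N^{2/5}$ with it, and both saturate at $N\approx\sqrt\kappa$. In either dimension, one robot that is willing to descend has a polynomially better guarantee than any swarm that always ascends.

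The main difficulty lies in the spatial lower bounds. It is not enough to place the source at the end of a long thin ridge. Robots waiting ahead can intercept the ridge and report it instantly, so knowledge of the ridge may travel much faster than any robot. We show that a ridge which is random at many scales defeats such relays.

### C. Existing results: comparisons and trade-offs

Formation-based climbing [1]–[4] and extremum seeking [5] give reactive control laws that need little memory and no map. Our strategies need both, and use them to gain worst-case speed. Information-based methods exploit a measurement model, and the effect of team size on them has been examined in simulation [6]. Optimal speed-ups are known for collective search without a signal [7].

The closest mathematical work counts oracle queries. It includes local search on graphs by random sampling [8] and by separators [9], and the search for stationary points in fixed dimension [10]–[14]. Parallel rounds of queries are studied in [11], [15]. Query lower bounds do not directly bound mission time, because a moving robot reads a continuum of points. Our hard signals must also have no critical point other than the source.

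We borrow several ideas from this literature.

- Our deterministic strategy is the *cut and flow* method of Bubeck and Mikulincer [11], with the mesh rebalanced for travel time. The planar bound is an easy consequence.
- Our randomized strategy follows the outline of Ou, Paudice and Wang [13]: sample, improve locally, and explore one component of a level set. The sampling step goes back to Aldous [8].
- Hiding an optimum at the end of a path is classical [8], [10], and adversaries that extend the path after observing the algorithm appear in [10], [13], [14].
- Unpredictable random paths come from [16], [17], and were applied to optimization in [11].

### D. Advances over previous work

- **A bound on relays.** Lemma 4 limits how fast $N$ speed-limited, fully communicating robots can trace a random ridge. It yields both spatial lower bounds.
- **Sampling along lines.** Random lines control the projections of a level set, where random points control its volume. Proposition 1 explores a level set at a travel cost governed by its projections.
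- **The cost of ascent and cohesion.** Theorem 2 and Corollary 1 bound from below the time of swarms that always ascend or stay in a compact formation.

### E. Organization

Section II states the problem. Section III presents the strategies and their resilience to crashes. Section IV constructs ridge signals and treats ascending motions. Section V proves the general lower bounds, and Section VI concludes. Two technical proofs are in the Appendix.

## II. Preliminaries and problem formulation

### A. Generic notation

Throughout, $m\in\{2,3\}$, and $\|\cdot\|$ is the Euclidean or the induced norm. Cubes are closed and parallel to the axes. The letters $c,C$ denote positive absolute constants that may change between occurrences, while constants with a subscript are fixed. We write $A\asymp B$ if $cB\le A\le CB$.

### B. Robot dynamics and strategies

The robots are single integrators with $p_i(0)=0$ and $\|\dot p_i\|\le1$. They may occupy the same point. Their centroid is $p_c=\frac1N\sum_ip_i$.

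**Definition 1.** A *deterministic strategy* assigns to each continuous field $f:\mathbb R^m\to\mathbb R$ a *run*, that is, $N$ trajectories as above. The assignment is causal: if $f'$ agrees with $f$ near every point visited before time $t$ in the run on $f$, then the runs on $f$ and $f'$ coincide on $[0,t]$. A *randomized strategy* is a deterministic one drawn at random, independently of the field. Runs are assumed to depend measurably on the field and on the draw.

This definition permits unlimited computation, instantaneous communication and even the measurement of derivatives. The strategies of Section III use only the readings $f(p_i(t))$.

### C. The scalar field and problem statement

**Definition 2.** As in [1], a *signal* is a positive $C^2$ function $\sigma$ on $\mathbb R^m$ that has bounded first and second derivatives, vanishes at infinity, and has exactly one critical point, the *source* $p_\sigma$. Let $\mathcal Q=[-R,R]^m$. The signal is *admissible* if

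- (A1) its Hessian satisfies $\|H_\sigma\|\le2M$ everywhere;
- (A2) $\|\nabla\sigma(a)\|\ge K$ for all $a\in\mathcal Q$ with $\|a-p_\sigma\|\ge\epsilon$;
- (A3) $\sigma(0)>\max_{\partial\mathcal Q}\sigma$.

Set $\rho=K/M$ and $\kappa=R/\rho$. Conditions (A1) and (A2) cannot hold with $\epsilon$ much smaller than $\rho$. We assume throughout that

$$C_*\rho\le\epsilon\le R/C_*,\tag{1}$$

where $C_*$ is a large absolute constant, chosen after all the others. Strategies may depend on $M,K,R,\epsilon$ and $N$.

**Problem 1 (Source-seeking time).** Determine $T_{\rm det}$, the infimum of the times $T$ for which some deterministic strategy achieves, on every admissible signal,

$$\|p_c(t)-p_\sigma\|<\epsilon\quad\text{for all }t\ge T.$$

Determine also $T_{\rm rand}$, for which a randomized strategy must achieve this with probability at least $2/3$ on every admissible signal.

## III. Strategies that trap the source

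### A. Traps and climbing

A *trap* is a cube $Q$ together with a point $x\in Q$ such that $\sigma(x)>\max_{\partial Q}\sigma$. By (A3), $(\mathcal Q,0)$ is a trap.

**Lemma 1.** Let $\sigma$ be admissible.

1. Every nonempty set $\{\sigma\ge v\}$ with $v>0$ is connected. Hence, if $(Q,x)$ is a trap, then $\{\sigma\ge\sigma(x)\}$ lies in the interior of $Q$.
2. If $a$ lies in a cube of side $h$ and dimension at most three, then some vertex of that cube has value greater than $\sigma(a)-Mh^2$.

*Proof.* The set in part 1 is compact. If it split into two disjoint nonempty compact sets, the maximum on each would be a local maximum of $\sigma$, giving two critical points.

For part 2, let $o$ be the center of the cube. The function $\sigma+M\|\cdot-o\|^2$ is convex, so it attains its maximum at a vertex. There the added term is at most $3Mh^2/4$. ∎

**Lemma 2 (Climbing).** Let $\sigma$ be admissible, $\sigma(x)\ge\sigma(0)$ and $\Delta>0$. Within time $C(\Delta/K+\rho)$, a robot starting at $x$ can either reach a value of at least $\sigma(x)+\Delta$, or stop at a point that it knows to be closer than $\epsilon$ to the source.

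*Proof.* The robot visits the $2m$ points at distance $\rho/4$ along the axes. If the gradient at its current point has norm at least $K$, one of them gains at least

$$\frac{K\rho}{4\sqrt3}-\frac{M\rho^2}{16}\ge\frac{K\rho}{16}.$$

If some point gains $K\rho/16$, the robot moves there and repeats. Otherwise (A2) certifies its current point, which lies in $\mathcal Q$ by Lemma 1. Each step takes time $C\rho$. ∎

Both strategies work in stages and use an integer parameter $q\ge1$. A stage starts with all robots at the point $x$ of a trap $(Q,x)$ of side $r\ge\rho$. Let $h$ be the largest of $r/2,r/4,\dots$ with $h^2\le q\rho r$. Climbing by $3Mh^2$ then takes time at most $Cqr$, and

$$h=r/2\qquad\text{or}\qquad r/h\le3\sqrt{\kappa/q}.\tag{2}$$

Let $W$ be the union of the $m$ walls that divide $Q$ into $2^m$ equal cubes. The task of the stage is to find a point $y$ with

$$\sigma(y)\ge\sigma(x),\qquad\sigma(y)>\max_W\sigma-Mh^2.\tag{3}$$

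The robots then climb together from $y$ by $Mh^2$. The point they reach lies in $Q$ and is higher than all of $W\cup\partial Q$, so it defines a trap of side $r/2$.

The robots stop when a climb certifies a point, or when the side falls below $\rho$. In both cases they are closer than $\epsilon$ to the source. On a field that is not admissible, they also stop if a step becomes impossible.

### B. Exploring a level set after sampling along lines

Let $m=3$. A *random line* has a uniformly distributed direction. It passes through a uniform point of the disc of radius $r$ that is orthogonal to this direction and concentric with $Q$.

The *blocks* are the dyadic subcubes of $Q$ with side between $h$ and $r/2$. The *cells* are the blocks of side $h$. The *capacity* of a block of side $r'$ is $(r'/h)^2$. A randomized stage has three steps.

1. **Sample.** Traverse the intersections with $Q$ of $qN$ independent random lines. Let $v$ be the largest value on these chords and at $x$.
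2. **Climb.** From a point of value $v$, climb by $3Mh^2$ to a point $y_0$. Call a cell vertex *high* if its value is at least $v+2Mh^2$.
3. **Explore.** Process a cell containing $y_0$, and then let $y$ be the best point seen.

To *process* a cell, first add it to a list. Next, *mark* the largest block that contains this cell and now holds at least as many listed cells as its capacity. The cell itself always qualifies. Then tour all cell vertices on the boundary of the marked block, and return to the starting point.

At each high vertex of a tour, examine the incident cells one after another. Each one that is not contained in a marked block at that moment is processed recursively before the tour continues.

**Proposition 1 (Cost of exploration).** For an admissible signal, the exploration terminates and $y$ satisfies (3). Its expected duration is at most

$$C\,\frac{r^2}{hqN}\log_2^2\frac rh.$$

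*Proof.* See Appendix A. ∎

### C. Guaranteed times

**Theorem 1.** Assume (1). If $m=2$, then $T_{\rm rand}\le T_{\rm det}\le CR$. If $m=3$, then

$$T_{\rm det}\le CR\Big(1+\frac{\kappa}{N^2}\Big)^{1/3},\qquad T_{\rm rand}\le CR\Big(1+\frac{\kappa\log^4\kappa}{N^2}\Big)^{1/5}.$$

The robots need to communicate only when they are at the same point.

*Proof.* The sides of the traps decrease geometrically. It therefore suffices to complete each stage in time $Cqr$ for a suitable $q$.

Segments in $Q$ are traversed in *rounds* of duration $6r$. In a round, each robot leaves $x$, traverses one segment and returns to report. All other steps are performed by the robots together.

For the deterministic strategy, cover the grid vertices of mesh $h$ on $W$ by $m(r/h+1)^{m-2}$ segments. By Lemma 1, the best of these vertices and $x$ satisfies (3). The rounds take time

$$Cr\big(1+(r/h)^{m-2}/N\big).$$

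By (2), this is at most $Cqr$ with $q=1$ if $m=2$, and with $q=\lceil(\kappa/N^2)^{1/3}\rceil$ if $m=3$.

For the randomized strategy, take $q=\lceil(\kappa\log^4\kappa/N^2)^{1/5}\rceil$. Sampling and climbing take time $Cqr$. By (2) and Proposition 1, the expected exploration time is at most

$$Cr\Big(1+\frac{\sqrt\kappa\,\log^2\kappa}{q^{3/2}N}\Big)\le Cqr.$$

The strategy is always correct and its expected duration is at most $CqR$. Markov's inequality concludes the proof. ∎

**Proposition 2 (Resilience to crashes).** Suppose that robots may disappear at arbitrary times, that at least a known number $N_0\ge1$ survive, and that $p_c$ is the centroid of the survivors. Then the bounds of Theorem 1 hold with $N_0$ in place of $N$ and an additional term $CR\log2N$.

*Proof.* Choose $q$ and the segments as for $N_0$ robots. Crashes affect only the rounds. In each round, spread the $n$ remaining robots as evenly as possible over the $P$ unreported segments.

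If $P\ge n$, at least $N_0$ segments are reported. If $P<n$, each segment has at most $2n/P$ robots, so either half of the robots disappear or at least $P/4$ segments are reported. There are at most $C\log2N$ rounds of this second kind in each stage. ∎

## IV. Ridge signals and the cost of ascending

From now on we rescale length and time so that $R=4$.

### A. Signals built around a route

We construct a signal that decreases with the distance from the origin, except on a thin ridge where it increases. The ridge always moves outward, which prevents additional critical points.

Fix a small *width* $w>0$ and a *slope* $\lambda\in(0,1]$. Write

$$\Phi(\theta,\varphi,z)=z(\cos\varphi\cos\theta,\ \cos\varphi\sin\theta,\ \sin\varphi).$$

For $m=2$, take $\varphi=0$ and omit the last coordinate.

**Definition 3.** A *route* of length $S$ is a continuous piecewise linear map $\zeta=(\theta,\varphi,z)$ on $\mathbb R$ with the following properties.

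- (R1) $z(0)=1$, $z(S)\le2$, and $\zeta'=(0,0,1)$ outside $[0,S]$.
- (R2) $|\varphi|\le\frac12$, $|\varphi'|\le1$, $0\le\theta'\le2$, $\lambda\le z'\le1$ and $\theta'+z'\ge\frac12$.
- (R3) Let $\bar\zeta=(\bar\theta,\bar\varphi,\bar z)$ be the average of $\zeta$ over $[s-w,s]$ against a fixed smooth probability kernel, rescaled to that interval. On any parameter interval, the increments satisfy: $\Delta\bar\theta\ge\pi$ implies $|\Delta\bar\varphi|+\Delta\bar z\ge w$.

Let $u=c_1w$ for a small constant $c_1$. Let $\gamma$ be the arc of $\Phi\circ\bar\zeta$ on which $u/2\le\bar z\le3$, and let $d(a)$ be the distance from $a$ to $\gamma$. Define

$$b(a)=\exp\big(-\sqrt{\|a\|^2+u^2}\big),\qquad\Psi=(1-d^2/u^2)_+^3,\qquad f=b+(3-2b)\Psi.\tag{4}$$

The *ridge signal* is $\sigma=c_3Mw^2(f*\chi)$. Here $\chi$ is a fixed smooth radial probability kernel rescaled to radius $c_2\lambda u^2$.

**Proposition 3 (Ridge signals are admissible).** There are absolute constants $c_1,c_2,c_3,w_0,C_1$ such that, if (1) holds and

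$$w\le w_0,\qquad\lambda w^2=C_1\rho,\tag{5}$$

then the ridge signal of every route is admissible. Moreover, $\{\sigma\ge\sigma(0)\}\subset\{d<u\}$, and $p_\sigma$ is within $w$ of $\Phi(\theta(S),\varphi(S),3)$.

*Proof.* See Appendix B. ∎

### B. Ascending motions

The next result holds even if the robots know the signal in advance.

**Theorem 2.** Assume (1). There is an admissible signal on which every curve that starts at $0$, stays in $\{\sigma\ge\sigma(0)\}$ and comes within $\epsilon$ of the source has length at least

$$cR\,\kappa^{(m-1)/(m+1)}.$$

In particular, a swarm of any size needs at least this time if $\sigma(p_c(t))$ is nondecreasing.

*Proof.* Consider a ridge signal. Such a curve stays in $\{d<u\}$, where the nearest-point projection onto $\gamma$ is $2$-Lipschitz (Appendix B). The projected curve joins the inner end of $\gamma$ to a point of norm greater than $5/2$. It therefore covers $\gamma([0,S])$, whose length is at least $cS$. It remains to find long routes.

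For $m=2$, take $\theta'=1$, $z'=\lambda=w$ and $S=1/w$. Property (R3) follows from $z'\ge w\theta'$, and (5) gives $S\asymp\kappa^{1/3}$.

For $m=3$, take $\lambda=w^2$ and $\varphi(0)=-1/2$. Repeat the following two pieces $\lfloor1/(3w)\rfloor$ times:

- a *sweep* of length $1/w$ with $\zeta'=(1,\pm w,w^2)$, where the sign alternates and is initially positive;
- a *step* of length $2w$ with $\zeta'=(0,0,1)$.

Each pair raises $z$ by $3w$, and (R1) and (R2) hold. To check (R3), suppose that $\Delta\bar z<w$ on $[s,s']$. This interval cannot contain the second half of a step, so $[s-w,s']$ overlaps at most one sweep. Hence $|\Delta\bar\varphi|=w\Delta\bar\theta$, as required. Finally, (5) gives $S\asymp w^{-2}\asymp\kappa^{1/2}$. ∎

## V. Lower bounds for arbitrary swarms

Let $m=3$. We first describe the argument informally. The route winds around the origin in about $1/\lambda$ legs of unit length. We reveal it to the swarm for free along a front that moves faster than the robots, so that each robot is close to the front only briefly. To advance the front further, a robot must hit an unrevealed part of the ridge, and randomness at every scale makes this rare. Each leg then costs a constant amount of time.

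### A. A route that is random at many scales

Let $J=\lceil\log_2(C_2N)\rceil$, where $C_2$ is fixed in the proof of Lemma 4. For $0\le j\le J$ put $r_j=2^{-j}$. Put $\omega_0=1/8$, and $\omega_j=1/(8J)$ for $j\ge1$. Let the $\xi_{j,l}$ be independent and uniform on $[-1,1]^2$. For an integer $S$ and $s\in[0,S]$, define

$$\big(\theta(s)-s,\ \varphi(s)\big)=\sum_{j=0}^J\sum_{l\ge1}\omega_jr_j\,\big(1-|s/r_j-l|\big)_+\,\xi_{j,l}.\tag{6}$$

Each coordinate of this sum is $\frac12$-Lipschitz and bounded by $\frac14$.

On the *leg* $[k,k+1]$, let $z'=\lambda_k$. The slopes $\lambda_k\ge\lambda$ are nonrandom and have sum at most $1$. We assume that

$$\eta:=J^4Nw/\lambda\le\eta_0\tag{7}$$

for a small absolute constant $\eta_0$. Then $w\le\min\{r_J,w_0\}$ and $z'\ge\frac23w\theta'$, so $\zeta$ is a route.

Let $\beta=\Phi\circ\zeta$. Since $\frac12\le\theta'\le\frac32$ on $[0,S]$, there is an absolute constant $g\in(0,1]$ such that

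$$2g|s-s'|\le\|\beta(s)-\beta(s')\|\le C|s-s'|\qquad(s,s'\in[0,S],\ |s-s'|\le1).\tag{8}$$

Let $\mathcal F_s$ be generated by the $\xi_{j,l}$ with $(l-1)r_j<s$. Let $\sigma^s$ be the field built like $\sigma$, but from the arc $\gamma$ cut at parameter $s$. Both $\sigma^s$ and $\beta|_{[0,s]}$ are $\mathcal F_s$-measurable.

Fix a deterministic strategy. Choose $C_0$ so that $\|\gamma(s)-\beta(s)\|+3u\le C_0w$ for all $s$. A run *touches* a parameter interval $I$ when some robot is within $C_0w$ of $\beta(I)$.

The fields $\sigma^s$ and $\sigma^{s'}$ agree near every point farther than $C_0w$ from $\beta([s,s'])$. Causality therefore gives the following property.

> **(L)** For $s\le s'$, the runs on $\sigma^s$ and $\sigma^{s'}$ coincide up to and including the first time at which either of them touches $[s,s']$.

We will sample trajectories at time intervals $w$, so we put $w_+=(C_0+1)w$.

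**Lemma 3 (Unpredictability).** Let $s_0\ge0$ be a multiple of $r_j$. Let $I\subset[s_0+r_j,S]$ be an interval on which $z'\ge\lambda'>0$, and let $a$ be an $\mathcal F_{s_0}$-measurable point. Then

$$\mathbb P\big(\operatorname{dist}(a,\beta(I))\le w_+\mid\mathcal F_{s_0}\big)\le\frac{Cw^2}{\lambda'\omega_j^2r_j^2}.$$

*Proof.* Only parameters with $|z(s)-\|a\||\le w_+$ matter. They form an interval that has a $w$-net of at most $C/\lambda'$ points. The event implies that $\|\beta(s)-a\|\le Cw$ at some net point $s$. This confines $(\theta(s)\bmod2\pi,\varphi(s))$ to a set of area $Cw^2$.

Let $l$ be an integer nearest to $s/r_j$. The variable $\xi_{j,l}$ is independent of $\mathcal F_{s_0}$, and its coefficient in (6) is at least $\omega_jr_j/2$. Given all other variables, $(\theta(s),\varphi(s))$ is thus uniform on a square with side between $\omega_jr_j$ and $1/4$. Summing over the net gives the bound. ∎

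### B. A swarm cannot relay quickly along the route

Put $t_k=gk/2$.

**Lemma 4 (No fast relay).** Let $k\ge0$ be an integer with $k+2\le S$. For $s\in[k,k+2]$, let $t(s)\le\infty$ be the first time at which the run on $\sigma^{k+2}$ touches $[s,k+2]$. Then

$$\mathbb P\big(t(k)>t_k,\ t(k+1)\le t_{k+1}\mid\mathcal F_k\big)\le C\eta.$$

*Proof.* We work on the event $t(k)>t_k$.

*Step 1: a clock for the front.* On the grid $\{k,k+r_J,\dots,k+1\}$, define

$$\tau(k)=t_k,\qquad\tau(s)=\min\{\tau(s-r_J)+gr_J,\ t(s)\}.\tag{9}$$

Since $t$ is nondecreasing, $\tau$ is nondecreasing and $g$-Lipschitz, and $\tau\le t$.

Give each grid point $s>k$ the weight $r_J$. Call it *fast* if $\tau(s)<\tau(s-r_J)+gr_J$, in which case $\tau(s)=t(s)$. If $t(k+1)\le t_k+g/2$, the fast points have total weight at least $1/2$.

*Step 2: the front overtakes each robot.* Say that robot $i$ is *$j$-near* a grid point $s$ if $\|p_i(\tau(s))-\beta(s)\|\le C'r_j$. Here $C'$ is a large constant that depends only on $C_0$ and the constant in (8). If a robot is $j$-near both $s$ and $s'>s$, then

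$$2g(s'-s)\le2C'r_j+g(s'-s).$$

Each robot is therefore $j$-near at most $C_3$ multiples of $r_j$ in $[k,k+1]$, for an absolute constant $C_3\ge1$. We fix $C_2=8C_3$.

*Step 3: fast points come from jumps.* Let $s$ be fast. Let $s^-$ be the least grid point with $\tau(s^-)=\tau(s)$. Let $s^+\in[s,k+2]$ be a parameter touched by some robot $i$ at time $\tau(s)$. Then $s^->k$, because $\tau(s)\ge t(k)>t_k$. Also, $t$ equals $\tau(s)$ throughout $[s^-,s^+]$.

If $s^+-s^-<2r_J$, then robot $i$ is $J$-near $s$. Fast points of this kind have total weight at most $C_3Nr_J\le1/8$.

Otherwise, choose $j\in\{1,\dots,J\}$ with $2r_j\le s^+-s^-<4r_j$. Let $s_0$ be the least multiple of $r_j$ with $s_0\ge s^-$, and put $s_1=s_0-r_j$. Then $k\le s_1<s^-\le s_0\le k+1$ and $s_0+r_j<s^+<s_0+4r_j$. It follows that

- (a) $\tau(s_1)<t(s_0)\le\tau(s_1)+gr_j$;
- (b) at time $t(s_0)$, a robot that is $j$-near $s_1$ touches $[s_0+r_j,k+2]$.

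For (b), note that at time $\tau(s_1)$ robot $i$ is within $gr_j+C_0w+5Cr_j$ of $\beta(s_1)$.

Call $(j,s_0)$ a *jump* if (a) and (b) hold. The fast points assigned to a jump lie in $(s_1,s_0+4r_j)$, so their weight is at most $5r_j$.

*Step 4: crowded jumps.* Put $A=40C_3J$. Call a jump *crowded* if more than $ANr_j$ robots are $j$-near $s_1$. By Step 2, there are at most $C_3/(Ar_j)$ crowded jumps at scale $j$. Over all scales, they account for weight at most $5C_3J/A=1/8$.

*Step 5: uncrowded jumps.* Fix $(j,s_0)$. Define $\tilde t$ and $\tilde\tau$ on $[k,s_0]$ in the same way as $t$ and $\tau$, with $s_0$ in place of $k+2$. Both are $\mathcal F_{s_0}$-measurable.

By (L), $t(s)=\min\{\tilde t(s),t(s_0)\}$ for $s\le s_0$. Induction in (9) then gives $\tau(s)=\min\{\tilde\tau(s),t(s_0)\}$. Hence (a) implies $\tau(s_1)=\tilde\tau(s_1)$.

In the run on $\sigma^{s_0}$, consider the robots within $C'r_j$ of $\beta(s_1)$ at time $\tilde\tau(s_1)$. If there are at most $ANr_j$ of them, record their positions at that time and at intervals $w$ during the next $gr_j$ units of time. Otherwise record nothing. The record is $\mathcal F_{s_0}$-measurable and has at most $2ANr_j^2/w$ points.

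The runs on $\sigma^{s_0}$ and $\sigma^{k+2}$ coincide up to time $t(s_0)$. An uncrowded jump therefore forces a recorded point to lie within $w_+$ of $\beta([s_0+r_j,k+2])$. By Lemma 3, this has conditional probability at most

$$\frac{2ANr_j^2}{w}\cdot\frac{CJ^2w^2}{\lambda r_j^2}\le\frac{C\eta}{J}.$$

There are $1/r_j$ choices of $s_0$ at each of the $J$ scales. The expected weight of the uncrowded jumps is thus at most $C\eta$. On the event in the statement, Steps 1, 3 and 4 show that this weight is at least $1/4$. Markov's inequality concludes the proof. ∎

### C. From one leg to the whole mission

Let $G_k$ be the event that the run on $\sigma^k$ does not touch $[k,k+1]$ during $[0,t_k]$. It belongs to $\mathcal F_{k+1}$, and $G_0$ always holds.

The *trail* $\mathcal T_k$ is the list of positions $p_i(lw)$, for all robots $i$ and integers $0\le l\le t_k/w$, in the run on $\sigma^k$. It is $\mathcal F_k$-measurable and has at most $N(k+1)/w$ entries.

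For an interval $I$ of radii, let $\nu_k(I)$ be $w^2$ times the number of entries of $\mathcal T_k$ whose norm is within $w_+$ of $I$. Put $I_k=z([k,k+1])$.

If $G_0,\dots,G_{k-1}$ hold, then (L) gives $\mathcal T_0\subset\dots\subset\mathcal T_k$. The intervals $I_l$ are consecutive and have length at least $\lambda>2w_+$, so each entry is counted for at most three of them. In that case,

$$\sum_{l=0}^k\nu_l(I_{l+1})\le3Nw(k+1).\tag{10}$$

**Lemma 5.** Assume (1), (5), (7) and $\lambda\le1/4$. Let $n=\lfloor1/(2\lambda)\rfloor$ and $S=n+1$. For $0\le k<n$,

$$\mathbb P(G_k\setminus G_{k+1}\mid\mathcal F_k)\le C_4\Big(\frac{\nu_k(I_{k+1})}{\lambda_{k+1}}+\eta\Big).\tag{11}$$

Moreover, the run on the full ridge signal satisfies

$$\mathbb P\big(G_n\text{ and }\|p_c(t_n)-p_\sigma\|<\epsilon\mid\mathcal F_n\big)\le1/4.\tag{12}$$

*Proof.* Apply Lemma 3, with $j=0$ and $s_0=k$, to the entries counted by $\nu_k(I_{k+1})$. It shows that the run on $\sigma^k$ touches $[k+1,k+2]$ by time $t_k$ with conditional probability at most $C\nu_k(I_{k+1})/\lambda_{k+1}$.

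If this does not happen and $G_k$ holds, then $t(k)>t_k$ by (L). If also $t(k+1)>t_{k+1}$, then $G_{k+1}$ holds, again by (L). Lemma 4 now gives (11).

For (12), let $e=\Phi(\theta(S),\varphi(S),1)$. Given $\mathcal F_n$, this direction has bounded density on the sphere, because of $\xi_{0,S}$. The final radial part of $\beta$ therefore passes within $w_+$ of $\mathcal T_n$ with probability at most $CNw(n+1)\le C\eta$.

If it does not, and $G_n$ holds, then the runs on $\sigma$ and $\sigma^n$ coincide up to time $t_n$. The centroid of the latter run at that time is $\mathcal F_n$-measurable. The point $3e$ is within $\epsilon+w$ of it with probability at most $C(\epsilon+w)^2$. Since $\|p_\sigma-3e\|\le w$, we obtain (12) when $\eta_0$ is small and $C_*$ is large. ∎

**Theorem 3.** Assume (1). For $m\in\{2,3\}$ and every $N$, we have $T_{\rm det}\ge T_{\rm rand}\ge cR$. If $m=3$, then

$$T_{\rm det}\ge cR\Big(1+\frac{\kappa}{N^2\log^82N}\Big)^{1/3},\qquad T_{\rm rand}\ge cR\Big(1+\frac{\kappa}{N^2\log^82N}\Big)^{1/5}.$$

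*Proof.* For $\|p\|=R/4$, the Gaussian $MR^2\exp(-\|a-p\|^2/R^2)$ is admissible by (1). On this signal the centroid must travel at least $R/4-\epsilon$, which proves the first claim.

Now let $m=3$, and put

$$X=\frac{4C_1J^8N^2}{\eta_0^2\,\kappa}.$$

In the deterministic case, take $\lambda=X^{1/3}$ and $\eta=\eta_0$. In the randomized case, take $\lambda=X^{1/5}$ and $\eta=\eta_0\lambda$. If $\lambda>1/4$, the desired bound follows from the first claim. Otherwise $w=\eta\lambda/(J^4N)$ satisfies (5) and (7). Since $t_n\ge c/\lambda$ and $J\asymp\log2N$, it suffices to show that every strategy fails at time $t_n$.

*Randomized strategies.* Take $\lambda_k=\lambda$ for all $k$, and first fix a deterministic strategy. Multiply (11) by the indicator of $G_0\cap\dots\cap G_{k-1}$, which is $\mathcal F_k$-measurable. Sum over $k$ and take expectations. By (10),

$$\mathbb P(G_n\text{ fails})\le C_4\big(3Nwn/\lambda+n\eta\big)\le2C_4\eta_0\le1/4.$$

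Together with (12), this bounds the probability of success at time $t_n$ by $1/2$. The distribution of the signal does not depend on the strategy. By averaging, every randomized strategy has an admissible signal on which it succeeds with probability at most $1/2$.

*Deterministic strategies.* Here we steepen the route wherever the trail is dense. We fix the slopes $\lambda_0,\dots,\lambda_k$ and the variables of $\mathcal F_k$ inductively, so that

$$G_0,\dots,G_{k-1}\text{ hold},\qquad\mathbb P(G_k\mid\mathcal F_k)\ge1/2.\tag{13}$$

This is true for $k=0$ with $\lambda_0=\lambda$. Suppose it is true for some $k<n$, and put $\delta=1/(8C_4)$. Let $\lambda_{k+1}$ be the least $\lambda'\in\{\lambda,2\lambda,4\lambda,\dots\}$ such that

$$\nu_k\big([z(k+1),\,z(k+1)+\lambda']\big)\le\delta\lambda'.$$

It exists because the trail is finite. By minimality, $\lambda_{k+1}\le\lambda+2\nu_k(I_{k+1})/\delta$. The earlier slopes were chosen by the same rule, so (10) gives

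$$\sum_{l=0}^{k+1}\lambda_l\le(n+1)\lambda+\frac{6Nwn}{\delta}\le\frac34+\frac{3\eta_0}{\delta}\le1.$$

The new slope is therefore allowed. Inequality (11) involves no later slope, and its right side is at most $1/4$. Consequently,

$$\mathbb P(G_k\cap G_{k+1}\mid\mathcal F_k)\ge\mathbb P(G_k\mid\mathcal F_k)-\tfrac14\ge\tfrac12\,\mathbb P(G_k\mid\mathcal F_k).$$

Since $G_k\in\mathcal F_{k+1}$, some values of the new variables of $\mathcal F_{k+1}$ satisfy (13) for $k+1$.

At $k=n$, (12) and (13) show that the strategy fails at time $t_n$ with conditional probability at least $1/4$. Some completion of the route thus gives an admissible signal on which it fails. ∎

**Corollary 1 (Compact swarms).** Assume (1) and $m=3$. Suppose a strategy keeps $\max_i\|p_i-p_c\|\le cR\kappa^{-2/5}$ in every run, for a sufficiently small $c$. Then, whatever $N$ is, its guaranteed time is at least $cR\kappa^{1/3}$ if it is deterministic, and at least $cR\kappa^{1/5}$ if it is randomized.

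*Proof.* Use the parameters of Theorem 3 for $N=1$. In both cases $w\ge c\kappa^{-2/5}$, so all robots stay within $w$ of the centroid. After increasing $C_0$ by one, property (L) holds with touches defined by the centroid alone. The proof then applies with the centroid as the only robot. ∎

*Remark 1.* The sufficient condition for ascent in [1, Proposition 2], applied with the constants $K$ and $M$, keeps the radius of the swarm below $\rho=R/\kappa$. This lies in the range of Corollary 1. A polynomial speed-up over the best single robot requires the swarm to spread much farther.

## VI. Conclusion

For signals with one critical point and known bounds (A1)–(A3), we have determined the worst-case source-seeking time up to constants in the plane and up to logarithmic factors in space. Polynomial gains from additional robots occur only in space, are sublinear in $N$, and require the swarm to disperse. Instantaneous global communication improves on communication by contact by at most logarithmic factors.

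These statements concern the whole signal class. The hard signals are thin winding ridges, and they say nothing against climbing on benign fields such as isotropic Gaussians. Closing the logarithmic gaps remains open, as do the optimal times under noisy readings or a bounded turning rate.

## Appendix

### A. Proof of Proposition 1

*Length of the tours.* When the number of listed cells in a block reaches its capacity, that block or a larger one containing it is marked. No further cell in it is then listed. Hence no block exceeds its capacity, no cell is listed twice, and no block is marked twice. In particular, the exploration terminates.

Let $n$ be the final number of listed cells, and let $\ell=\log_2(r/h)$. Touring a block of side $r'$ takes time $Cr'^2/h$, which is $Ch$ times its capacity. Marked blocks of equal side contain disjoint sets of listed cells, and there are $\ell$ possible sides. The exploration thus takes time at most $C\ell hn$.

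*Correctness.* The set $E=\{\sigma\ge v+3Mh^2\}$ is connected, lies in $Q$ and contains $y_0$. We claim that the marked blocks cover it.

Otherwise, by connectedness, some $a\in E$ belongs both to a marked block and to a cell contained in no marked block. Their intersection is a face, edge or vertex of that cell, and it lies on the boundary of the block. By Lemma 1 it has a high vertex. The tour of the block visited this vertex, after which the cell was contained in a marked block. This is a contradiction.

Now let $a\in W$. If $a\notin E$, then $\sigma(a)<\sigma(y_0)$. If $a\in E$, then $a$ is on the boundary of a marked block, because $W$ meets the interior of no block. Lemma 1 then gives a visited vertex of value greater than $\sigma(a)-Mh^2$. This proves (3).

*Number of listed cells.* We use the classical second-moment estimate for projections; compare [18].

Every listed cell has a high vertex $a$; for the first cell this follows from Lemma 1. Take the ball of radius $h/2$ whose center is at distance $h/2$ from $a$ in the direction of $\nabla\sigma(a)$, or in any direction if the gradient vanishes. On this ball, $\sigma\ge\sigma(a)-Mh^2>v$. We obtain $n$ balls in $\{\sigma>v\}\subset Q$, possibly with repetitions.

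Condition on the sampled lines, and let $Z$ count the balls met by a fresh random line. For each direction, a given ball is met with probability $h^2/(4r^2)$. Hence $\mathbb EZ=nh^2/(4r^2)$.

Two balls with centers at distance $D$ can both be met only for a fraction $C\min\{1,h^2/D^2\}$ of the directions. By the capacity bound, at most $C(D/h)^2$ centers lie within distance $D\ge h$ of any point. Summing over dyadic values of $D$ gives $\mathbb EZ^2\le C\ell nh^2/r^2$. The fresh line therefore meets $\{\sigma>v\}$ with conditional probability at least

$$\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{c\,nh^2}{\ell r^2}.$$

If it does, the maximum of $\sigma$ on its chord strictly exceeds the maxima on all $qN$ sampled chords. By exchangeability, this has unconditional probability at most $1/(qN+1)$. Setting $n=0$ when the mission ends during the climb, we obtain $\mathbb En\le C\ell r^2/(h^2qN)$. Multiplying by $C\ell h$ proves the proposition. ∎

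### B. Proof of Proposition 3

*Step 1: the tube around $\gamma$.* Averaging preserves (R2), so

$$c\le\|\gamma'\|\le C,\qquad\|\gamma''\|\le C/w,\qquad\tfrac{d}{ds}\|\gamma\|\ge\lambda.$$

The arc is radial where $\|\gamma\|\le1-w$ and where $\|\gamma\|\ge2+w$.

Suppose that $\delta=\|\gamma(s)-\gamma(s')\|\le cw$ for a small $c$. We claim that $|s-s'|\le C\delta$. This is clear if one of the two points has norm below $1/2$. Otherwise $|\Delta\bar\varphi|+\Delta\bar z\le C\delta$, and $\Delta\bar\theta$ is within $C\delta$ of $2\pi\mathbb Z$. By (R3), $\Delta\bar\theta<\pi$. Hence $|s-s'|\le2(\Delta\bar\theta+\Delta\bar z)\le C\delta$.

If a point $a$ with $d(a)\le2u$ had two nearest points $\gamma(s)$ and $\gamma(s')$, we would get $|s-s'|\le Cu$. Between these parameters, the second derivative of $\|a-\gamma\|^2$ is at least $c-Cu/w$, which is positive for small $c_1$. This contradicts the minimality of both points.

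The nearest point $a^*$ is therefore unique whenever $d(a)\le2u$. For a closed set with this property, the map $a\mapsto a^*$ is $2$-Lipschitz on $\{d\le u\}$, and $\nabla(d^2)=2(a-a^*)$ there [19, Theorem 4.8]. It follows that $\|\nabla f\|\le C/u$ and that $\nabla f$ is $C/u^2$-Lipschitz.

*Step 2: the gradient of $f$.* Differentiating (4) gives

$$\nabla f(a)=\alpha\frac{a}{\|a\|}-\mu\,(a-a^*),\tag{14}$$

where

$$\alpha=(2\Psi-1)\|\nabla b\|,\qquad\mu=\frac{6(3-2b)}{u^2}\Big(1-\frac{d^2}{u^2}\Big)_+^2\ge0.$$

The first term of (14) is read as zero at $a=0$, and the second vanishes where $d\ge u$.

Let $a\in\mathcal Q$. If $u/4<d<3u/4$, then $\|\nabla f\|\ge c/u-1\ge1$. Otherwise $\|a\|\ge u/4$, because $d(0)=u/2$, and so $\|\nabla b\|\ge c$. Thus $\alpha\ge c$ if $d\le u/4$, and $\alpha\le-c$ if $d\ge3u/4$. In particular, $\|\nabla f\|\ge c$ if $d\ge u$.

It remains to treat $d\le u/4$ and $3u/4\le d<u$. Let $e$ be the forward unit tangent of $\gamma$ at $a^*$. There are three cases.

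(i) *Along the arc:* $e^\top(a-a^*)=0$. Then $e^\top a=e^\top a^*\ge c\lambda\|a^*\|$ and $\|a\|\le3\|a^*\|$. Hence $|e^\top\nabla f|\ge c\lambda$.

(ii) *Inner end:* $e^\top(a-a^*)<0$, so $a^*=ue/2$. If $d\le u/4$, then $e^\top a\ge\|a\|/3$, and (14) gives $e^\top\nabla f\ge c$. If $3u/4\le d<u$, then

$$(a-a^*)^\top a\ge d(d-u/2)\ge d\|a\|/6,$$

and (14) gives $(a-a^*)^\top\nabla f\le-cd$.

(iii) *Outer end:* $e^\top(a-a^*)>0$, so $a^*=3e$. If $d\ge3u/4$, then $e^\top\nabla f\le-c$.

If $d\le u/4$, then $f$ agrees near $a$ with the smooth function $\hat f$ obtained by replacing $d$ with the distance to $3e$. On the ball of radius $u/4$ about $3e$, the corresponding $\Psi$ has Hessian at most $-3u^{-2}I$. The other terms in the Hessian of $\hat f$ have norm at most $C/u$. Hence

$$-Cu^{-2}I\preceq H_{\hat f}\preceq-u^{-2}I$$

on this ball. The function $\hat f$ is symmetric about the axis $\mathbb Re$, and its axial derivative at $3e$ lies in $[c,1]$. It therefore has a critical point $p^*=(3+\delta')e$ with $cu^2\le\delta'\le u^2$, and $\|\nabla f(a)\|\ge\|a-p^*\|/u^2$.

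Altogether,

$$\|\nabla f(a)\|\ge\min\{c\lambda,\ \|a-p^*\|/u^2\}\qquad(a\in\mathcal Q),\tag{15}$$

and $f$ is strongly concave on a ball of radius $cu^2$ about $p^*$.

*Step 3: smoothing.* The function $f*\chi$ is smooth and positive, and it vanishes at infinity. Its Hessian has norm at most $C/u^2$, and its gradient differs from $\nabla f$ by at most $Cc_2\lambda$. Outside $\mathcal Q$ it equals $b*\chi$, whose radial derivative is negative there.

For small $c_2$, (15) confines all critical points of $f*\chi$ to the ball of radius $Cc_2\lambda u^2$ about $p^*$. On that ball $f*\chi$ is strongly concave. Its global maximizer $p_\sigma$ is thus its only critical point, and $p_\sigma$ is within $w$ of the outer end of $\gamma$.

Choosing $c_3$ small gives (A1). By (15), $\|\nabla\sigma\|\ge cM\lambda w^2$ at all points of $\mathcal Q$ at distance at least $\lambda w^2$ from $p_\sigma$. With (5), this gives (A2) once $C_1$ is large and $C_*\ge C_1$.

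Finally, $\Psi(0)=27/64$ gives $f(0)>5/4$, while $f\le1$ on $\{d\ge u\}$, a set that contains $\partial\mathcal Q$. Smoothing changes values by at most $Cu$. This proves (A3) and the inclusion $\{\sigma\ge\sigma(0)\}\subset\{d<u\}$. ∎
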